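# The Noise Sensitivity of Max-Min Classifiers with Convex Fuzzy Sets Improves Two Attributes at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boundaries drawn by a fuzzy max-min classifier consist of pieces that involve only two attributes. We determine what this restriction costs and how far additional rules can remove it. The data are uniform on a cube of fixed dimension $m$ and are perturbed by Gaussian noise of size $\sigma\to0$. The classifiers converge in volume to a class of finite perimeter.

For convex fuzzy sets and a budget of $N$ rules with $\sigma^{-(j-1)}\ll N\ll\sigma^{-j}$, the least probability that the noise changes the decision is, to first order, $\sqrt{2/\pi}\,\sigma$ times the boundary integral of the $2j$-support norm of the normal. In this sense the effective number of attributes is $2,4,6,\dots$. For the diagonal hyperplane and $2j\le m$, the probability is $\sqrt{m/(2j)}$ times that of the exact linear classifier. For arbitrary Borel fuzzy sets, the two-attribute bound persists while $N\log N\ll\log(1/\sigma)$ and disappears when $N\gg\log(1/\sigma)$.

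## 1 Introduction

A max-min classifier evaluates each rule by a minimum of membership degrees and follows the rule that fires most strongly. Klawonn and Klement [9] showed that such classifiers solve planar problems with piecewise monotone boundaries exactly, but can only approximate a hyperplane that involves three or more attributes. Kuncheva [10] extended the planar result, and Fernandez-Peralta et al. [7] count the crisp rules needed to reproduce a fuzzy classifier.

Von Schmidt and Klawonn [11] explained the obstruction: near a typical boundary point, the decision compares one membership degree of one attribute with one of another. They also point out that every continuous boundary can still be approximated.

Such an approximation is a kind of staircase. It can have much more area than the boundary it follows, which makes the decision more sensitive to measurement errors. On the other hand, steps much smaller than the errors do no harm. So one can ask down to which resolution the two-attribute principle holds, what it costs there, and what replaces it when there are more rules.

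In this paper we answer these questions for uniform data on a cube of fixed dimension, in the limit of small Gaussian noise $\sigma$. With $N$ rules and convex fuzzy sets, two attributes govern the optimal sensitivity as long as $N\ll1/\sigma$. Each further factor $1/\sigma$ in the number of rules buys exactly two more attributes, until all are available. Away from the transitions, we obtain the exact constant for every class of finite perimeter. For arbitrary Borel fuzzy sets we locate the end of the two-attribute regime up to a factor $\log\log(1/\sigma)$. To our knowledge, no lower bounds of this kind were known for these classifiers.

Without a constraint on the classifier, the limit of the sensitivity is the ordinary perimeter. This belongs to the theory of nonlocal perimeters [1, 6], which Bungert and Stinson [4] have connected with robust classification. The $k$-support norm is due to Argyriou, Foygel and Srebro [3]. We borrow two techniques:

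- From Cheeger, Kleiner and Naor [5], the choice of a scale at which a set is almost monotone along lines, and hence almost a half-space.
- From the regularity lemma, in the form given by Tao [12], the entropy increment argument.

Section 2 describes the classifiers and Section 3 states the results. Section 4 proves the lower bounds, and Section 5 constructs the matching rule bases. Two analytic lemmas are proved in the appendix.

## 2 Fuzzy Max-Min Classification Systems

Let $m\ge2$ and $\Omega=(0,1)^m$. A *rule base* $\mathcal R$ is a finite nonempty set of rules

$$R:\ \text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_m \text{ is } \mu_R^{(m)} \text{ then the class is } + \text{ (or } -\text{)}.$$

The fuzzy sets $\mu_R^{(i)}:[0,1]\to[0,1]$ are Borel functions and need not be normal. A fuzzy set is *convex* if all its upper level sets are intervals, as for triangular, trapezoidal and Gaussian sets.

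The firing degree of $R$ is $\mu_R(x)=\min_i\mu_R^{(i)}(x_i)$. Let $\mu^+$ and $\mu^-$ be the largest firing degrees of the positive and the negative rules, with $\max\emptyset=0$. The classes are

$$\mathcal C^+(\mathcal R)=\{x\in\Omega:\mu^+(x)>\mu^-(x)\},\qquad \mathcal C^-(\mathcal R)=\{x\in\Omega:\mu^-(x)>\mu^+(x)\}.$$

All other points are *unknown*.

In [11], a *proper separating point* is an unknown point in the closure of both classes. An attribute is *relevant* there if small increases lead into one class and small decreases into the other. Theorem 2 of [11] implies that every proper separating point is a limit of such points with at most two relevant attributes. This literal statement needs a proviso when the unknown set has interior points.

**Example 1.** Let $m\ge3$ and use the domain $[-1,1]^m$. For each $i$ and each sign, take a rule for the class $\pm$ with fuzzy set $\min(1,1\pm x_i)$ for $x_i$ and $\max(0,1-2|x_l|)$ for every $l\ne i$.

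Let $x$ be near $0$, let $|x_i|$ be its largest coordinate in absolute value, and put $s_i=\max_{l\ne i}|x_l|$. Then $1-\mu^\pm(x)=\max(\mp x_i,2s_i)$. Near the origin, therefore,
$$\mathcal C^\pm=\bigcup_i\{\pm x_i>2s_i\}.$$
The closures of these two sets meet only at $0$. So the origin is an isolated proper separating point, and all $m$ attributes are relevant there.

We do not use that theorem. We measure boundaries by area, and Corollary 3 gives a version of the two-attribute principle that covers this example.

## 3 Basic Definitions

We write $|A|$ for volume and $\mathbb S$ for the unit sphere. Standard facts about sets of finite perimeter are taken from [2]. For such a set $E\subset\Omega$, let $\partial^*E$ be the reduced boundary inside $\Omega$, $\nu$ its unit normal, and $\operatorname{Per}(E)$ its area.

**Definition 1.** Let $Z$ be a standard Gaussian vector. For a Borel set $A\subset\Omega$ put

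$$F_A(h)=\int_{\Omega\cap(\Omega-h)}|1_A(x+h)-1_A(x)|\,dx,\qquad S_\sigma(A)=\sqrt{\frac\pi2}\;\frac{\mathbb E F_A(\sigma Z)}{\sigma}.$$

The *noise sensitivity* of a rule base is $S_\sigma(\mathcal R)=S_\sigma(\mathcal C^+(\mathcal R))$.

Thus $\sqrt{2/\pi}\,\sigma S_\sigma(A)$ is the probability that a uniform datum and its noisy copy both lie in $\Omega$ and exactly one of them lies in $A$.

Since $\Omega$ is convex, $F_A(lh)\le lF_A(h)$ for $l\in\mathbb N$. If $A$ has finite perimeter, slicing gives $F_A(h)\le\int_{\partial^*A}|h\cdot\nu|$. Together with $|F_A-F_{A'}|\le2|A\triangle A'|$, this yields

$$S_{l\sigma}(A)\le S_\sigma(A),\qquad S_\sigma(A)\le\operatorname{Per}(A),\qquad |S_\sigma(A)-S_\sigma(A')|\le\frac{3|A\triangle A'|}{\sigma}.\tag{1}$$

**Definition 2.** A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. The *$k$-support norm* [3] is

$$\|v\|_{(k)}=\min\Big\{\sum_{|I|\le k}|v_I| :\ v=\sum_{|I|\le k}v_I,\ \operatorname{supp}v_I\subset I\Big\},$$

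where $|v_I|$ is the Euclidean norm. We put $\Phi_k(E)=\int_{\partial^*E}\|\nu\|_{(k)}\,d\mathcal H^{m-1}$.

For $k\ge m$ we have $\Phi_k=\operatorname{Per}$. The dual unit ball is $W_k=\{w:\sum_{i\in I}w_i^2\le1\text{ whenever }|I|\le k\}$. By the Gauss–Green formula,

$$\Phi_k(E)=\sup\Big\{\int_E\operatorname{div}w:\ w\in C_c^1(\Omega;W_k)\Big\}.\tag{2}$$

We write $\mathcal R_n\to E$ if $|\mathcal C^+(\mathcal R_n)\triangle E|\to0$. No rate of convergence is required.

**Theorem 1 (main theorem).** *Let $E\subset\Omega$ have finite perimeter, let $\sigma_n\to0$, and let $j\ge1$ be an integer.*

*(i) If the rule bases $\mathcal R_n\to E$ have convex fuzzy sets and $|\mathcal R_n|\sigma_n^j\to0$, then*
$$\liminf S_{\sigma_n}(\mathcal R_n)\ge\Phi_{2j}(E).$$

*(ii) If $N_n\in\mathbb N$ and $N_n\sigma_n^{j-1}\to\infty$, there are rule bases $\mathcal R_n\to E$ with at most $N_n$ rules and with continuous, piecewise linear, convex fuzzy sets such that*
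$$\limsup S_{\sigma_n}(\mathcal R_n)\le\Phi_{2j}(E).$$

**Example 2.** Let $E=\{x\in\Omega:\sum x_i>m/2\}$ and $k\le m$. Then $\|\nu\|_{(k)}=\sqrt{m/k}$. The lower bound follows from $\|v\|_{(k)}\ge\|v\|_1/\sqrt k$, and the upper bound by spreading $\nu$ evenly over all $k$-element sets $I$.

For $m=8$, the best sensitivity therefore exceeds that of $E$ itself by the factor $2$, $\sqrt2$, $\sqrt{4/3}$ or $1$. These values correspond to budgets of $\sigma^{-\alpha}$ rules with $\alpha$ in $(0,1)$, $(1,2)$, $(2,3)$ or $(3,\infty)$.

Without convexity the picture is different.

**Theorem 2.** *Let $E\subset\Omega$ have finite perimeter and let $\sigma_n\to0$.*

*(i) If the rule bases $\mathcal R_n\to E$ have arbitrary Borel fuzzy sets and $|\mathcal R_n|\log(2|\mathcal R_n|)=o(\log(1/\sigma_n))$, then $\liminf S_{\sigma_n}(\mathcal R_n)\ge\Phi_2(E)$.*

*(ii) If $N_n\in\mathbb N$ and $N_n/\log(1/\sigma_n)\to\infty$, there are rule bases $\mathcal R_n\to E$ with at most $N_n$ rules and with continuous, piecewise linear fuzzy sets such that $\limsup S_{\sigma_n}(\mathcal R_n)\le\operatorname{Per}(E)$.*

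**Remark 1.** In both constructions the unknown set has volume $o(\sigma_n)$. So both theorems remain true if every change among the outputs $+$, $-$ and *unknown* is counted.

**Corollary 3.** *Let $\mathcal R$ have Borel fuzzy sets, and suppose that $E=\mathcal C^+(\mathcal R)$ has finite perimeter. Then $\nu$ is $2$-sparse almost everywhere on $\partial^*E$. If moreover $\overline E\subset\Omega$, then*
$$\operatorname{Per}(E)\ge m|W_2|^{1/m}|E|^{1-1/m},$$
*and equality is attained by a max-min classifier.*

**Proof:** Theorem 2(i) for a constant sequence, together with (1), gives $\Phi_2(E)\le\operatorname{Per}(E)$. By the triangle inequality $\|\nu\|_{(2)}\ge|\nu|$, with equality only for $2$-sparse $\nu$. This proves the first claim and shows $\operatorname{Per}(E)=\Phi_2(E)$.

Wulff's inequality [8] states that $\Phi_2(E)\ge m|W_2|^{1/m}|E|^{1-1/m}$, with equality for homothetic copies of $W_2$. To realise such a copy, put $u_i=4x_i-2$. Take one positive rule with fuzzy sets $\max(0,1-u_i^2)$. For each pair $i<l$ take a negative rule with fuzzy sets $\min(1,u_i^2)$ and $\min(1,u_l^2)$, and the constant $1$ elsewhere. Then $\mathcal C^+=\{u_i^2+u_l^2<1\text{ for all }i<l\}$. □

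For $m=3$, the roundest max-min class is thus the intersection of three perpendicular cylinders.

## 4 Finding a Scale with Few Relevant Variables

We examine the classifiers at a scale $\tau_n$ slightly larger than the noise. A *pattern* is a map $\omega:\mathbb Q^m\to\{0,1\}$, and $\mathcal X$ is the set of nonconstant patterns with the product topology. A *finite condition* is a set of patterns that is defined by finitely many values and contains no constant pattern.

We call $\omega$ a *half-space pattern* with parameters $(\nu,t)\in\mathbb S\times\mathbb R$ if $\omega(z)=1$ for $z\cdot\nu>t$ and $\omega(z)=0$ for $z\cdot\nu<t$.

Given sets $A_n\subset\Omega$ and scales $\tau_n$, let $f_n=1_{A_n}$ on $\mathbb R^m$ and put

$$D_n(h)=\int_{\mathbb R^m}|f_n(x+h)-f_n(x)|\,dx,\qquad \omega_{n,x}(z)=f_n(x+\tau_nz).$$

The following lemma is proved in the appendix.

**Lemma 4.** *Let $\sigma_n\to0$, $M_n\to\infty$ and $\limsup S_{\sigma_n}(A_n)\le S<\infty$. Along a subsequence there are scales $\tau_n\to0$, a measure $\Lambda$ on $\mathbb R^m\times\mathcal X$ and a finite measure $\lambda$ on $\mathbb R^m\times\mathbb S$ with these properties.*

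*(a) $D_n(h)\le C(|h|+\sigma_n)$ with $C$ independent of $n$ and $h$.*

*(b) The ratio $\tau_n/\sigma_n$ is an integer, tends to infinity and is at most $M_n$.*

*(c) For every finite condition $U$ and every $\psi\in C_c(\mathbb R^m)$, we have $\Lambda(\mathbb R^m\times U)<\infty$ and*
$$\frac1{\tau_n}\int\psi(x)1_U(\omega_{n,x})\,dx\to\int\psi(x)1_U(\omega)\,d\Lambda.$$

*(d) $\Lambda$-almost every $\omega$ is a half-space pattern, and the image of $\Lambda$ under $(x,\omega)\mapsto(x,\nu,t)$ is $\lambda\otimes dt$.*

*(e) $\lambda(\Omega\times\mathbb S)\le S$.*

### 4.1 From relevant variables to the $k$-support norm

The number of relevant variables of a pattern is

$$r(\omega)=\#\{i:\omega(e_i)\ne\omega(-e_i)\}.$$

This is the notion of [11] with a fixed step length. For a half-space pattern and almost every $t$,

$$r(\omega)=\#\{i:|\nu_i|>|t|\}.\tag{3}$$

An *$I$-cylinder* is a Borel subset of $\mathbb R^m$ in which membership depends only on the coordinates in $I$.

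We cannot exclude that much of the boundary has many relevant variables. It will be enough that this part lies in cylinders of small volume, since such a cylinder contributes to (2) only in its own coordinates.

**Lemma 5.** *In the situation of Lemma 4, let $|A_n\triangle E|\to0$ and $k\le m$. Suppose that for every compact $K\subset\Omega$ and every $\delta>0$ there are $I$-cylinders $B_{n,I}$, $|I|\le k$, with $|B_{n,I}\cap\Omega|\to0$ and*

$$\limsup\frac1{\tau_n}\Big|\Big\{x\in K\setminus\bigcup_IB_{n,I}:\ r(\omega_{n,x})>k\Big\}\Big|\le\delta.\tag{4}$$

*Then $\Phi_k(E)\le S$. For $k=m$ the hypothesis always holds.*

**Proof:** Fix $w\in C^1_c(\Omega;W_k)$ and $\delta>0$, and take $K=\operatorname{supp}w$. Let $G_{n,i}$ be the complement of $\bigcup_{I\not\ni i}B_{n,I}$. This set is invariant under translations along $e_i$, and $f_n1_{G_{n,i}}\to1_E$ in $L^1$.

The symmetric difference quotients of $w_i$ with step $\tau_n$ converge uniformly to $\partial_iw_i$. Moving them onto $f_n1_{G_{n,i}}$ by a change of variables gives

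$$\int_E\operatorname{div}w=\lim\frac1{2\tau_n}\int\sum_iw_i(x)\,1_{G_{n,i}}(x)\,\big(f_n(x-\tau_ne_i)-f_n(x+\tau_ne_i)\big)\,dx.$$

At most $r(\omega_{n,x})$ terms of the sum are nonzero. If $x\in B_{n,I}$, only terms with $i\in I$ can be nonzero. Hence, outside the set in (4), at most $\min(r(\omega_{n,x}),k)$ terms are nonzero. On that set the sum is at most $m$.

Write $v_1^*\ge v_2^*\ge\dots$ for the absolute values of the coordinates of a vector $v$ in decreasing order. Each set $\{r\ge s\}$ with $s\ge1$ is a finite condition. By (3), the values of $t$ for which it holds have measure $2\nu_s^*$. So Lemma 4(c) and (d) give

$$\int_E\operatorname{div}w\le m\delta+\lim\sum_{s=1}^k\frac1{2\tau_n}\int w_s^*(x)\,1_{\{r\ge s\}}(\omega_{n,x})\,dx=m\delta+\int\sum_{s=1}^kw_s^*(x)\,\nu_s^*\,d\lambda.$$

The last integrand vanishes for $x\notin\Omega$ and is at most $1$ by the Cauchy–Schwarz inequality. Now use Lemma 4(e) and (2), and let $\delta\to0$. □

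In the proofs of Theorems 1(i) and 2(i) we put $A_n=\mathcal C^+(\mathcal R_n)$. We may assume that the lower limit $S$ is finite and, by passing to a subsequence, that it is a limit.

### 4.2 First case: The fuzzy sets are convex

A rule with convex fuzzy sets can rarely lose firing degree in many directions at once.

**Lemma 6.** *Let $d\ge2$, let $\mu_1,\dots,\mu_d$ be convex fuzzy sets, and let $0<|h_i|\le\eta$. Then*

$$Y=\Big\{y\in[0,1]^d:\ y+h\in[0,1]^d,\ \max_i\mu_i(y_i+h_i)<\min_i\mu_i(y_i)\Big\}$$

*has volume at most $d^d\eta^{d-1}$.*

**Proof:** After reflections, all $h_i$ are positive. Take $y,y'\in Y$, named so that $\min_i\mu_i(y_i)\ge\min_i\mu_i(y_i')=:\alpha$. The interval $\{\mu_i\ge\alpha\}$ contains $y_i$ and $y'_i$, but not $y'_i+h_i$. Thus $y_i<y'_i+\eta$ for all $i$.

If in addition $\sum y_i=\sum y_i'$, it follows that $|y_i-y_i'|\le(d-1)\eta$ for all $i$. In the volume-preserving coordinates $(\sum y_i,y_2,\dots,y_d)$, each slice of $Y$ with fixed first coordinate therefore has measure at most $((d-1)\eta)^{d-1}$. The first coordinate ranges over $[0,d]$. □

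**Definition 3.** A *$j$-frame* is a finite graph with vertex set $V\subset\mathbb Q^m$ such that:

- every edge is parallel to a coordinate axis;
- every vertex has at most one edge parallel to each axis;
- there are more than $j|V|$ edges.

A pattern *cuts* the frame if it takes different values at the two ends of every edge.

**Lemma 7.** *For every $j$-frame $\Gamma$ there is a constant $C_\Gamma$ with the following property. Let $\mathcal R$ have convex fuzzy sets and let $\tau>0$. Then there are $I$-cylinders $B_I$, $|I|=j+1$, with*
$$|B_I\cap\Omega|\le C_\Gamma|\mathcal R|\tau^j,$$
*whose union contains every $x$ for which $x+\tau V\subset\Omega$ and $z\mapsto1_{\mathcal C^+(\mathcal R)}(x+\tau z)$ cuts $\Gamma$.*

**Proof:** To each point of $\mathcal C^+$ attach a positive rule attaining $\mu^+$ there. To every other point attach a negative rule attaining $\mu^-$, if negative rules exist.

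Consider an edge of $x+\tau\Gamma$ with ends $p\in\mathcal C^+$ and $p'\notin\mathcal C^+$. If $\mu^+(p)>\mu^+(p')$, direct it from $p$ to $p'$. Otherwise
$$\mu^-(p')\ge\mu^+(p')\ge\mu^+(p)>\mu^-(p),$$
and we direct it from $p'$ to $p$. In both cases, the rule attached to the tail fires strictly less at the head than at the tail.

There are more than $j|V|$ edges, so some vertex $p=x+\tau z$ has $j+1$ outgoing edges. They lead to points $p+h_ie_i$, $i\in I$, with $|I|=j+1$. If $R$ is the rule attached to $p$, then

$$\mu_R^{(i)}(p_i+h_i)<\mu_R(p)\le\min_{l\in I}\mu_R^{(l)}(p_l)\qquad(i\in I).$$

So $(p_i)_{i\in I}$ lies in a set $Y$ of Lemma 6 with $d=j+1$ and $\eta=O(\tau)$. This set is determined by $R$, $z$ and $I$. Let $B_I$ be the union, over $R$ and $z$, of the cylinders $\{x:(x_i+\tau z_i)_{i\in I}\in Y\}$. □

The next lemma explains why the attributes come in pairs.

**Lemma 8.** *A half-space pattern whose normal has at least $2j+1$ nonzero coordinates cuts some $j$-frame.*

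**Proof:** Put $k=2j+1$ and $L=2j^2$, and assume that $\nu_1,\dots,\nu_k\ne0$. Take as vertices the $a\in\mathbb N_0^k$ with coordinate sum $L$ or $L+1$. Join each $a$ of sum $L$ to $a+e_1,\dots,a+e_k$.

If the lower layer has $b$ vertices, the upper layer has $b(L+k)/(L+1)$ vertices, and there are $kb$ edges. Moreover

$$j|V|=jb\Big(2+\frac{2j}{L+1}\Big)=b\Big(2j+\frac{2j^2}{2j^2+1}\Big)<kb.$$

Choose $z_0$ with $z_0\cdot\nu=t-L-\frac12$, and place the vertex $a$ at $z_0+\sum_ia_i\nu_i^{-1}e_i$. The two layers then lie on the hyperplanes $z\cdot\nu=t\mp\frac12$. Replacing $z_0$ and the numbers $\nu_i^{-1}$ by close rational values gives the frame. □

**Proof of Theorem 1(i):** Apply Lemma 4 with $M_n=(|\mathcal R_n|\sigma_n^j)^{-1/(2j)}$. Then $|\mathcal R_n|\tau_n^j\to0$. If $2j\ge m$, Lemma 5 with $k=m$ finishes the proof. So let $2j<m$, and fix $K$ and $\delta$.

The set $\{r>2j\}$ has finite $\Lambda$-measure. By (3) and Lemma 8, almost every pattern in it cuts a $j$-frame. There are only countably many frames. Hence we can choose finitely many such that the finite condition

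$$U=\{\omega:\ r(\omega)>2j\text{ and }\omega\text{ cuts none of the chosen frames}\}$$

satisfies $\Lambda(\mathbb R^m\times U)\le\delta$.

Let $B_{n,I}$ be the union of the $I$-cylinders that Lemma 7 gives for the chosen frames, $\mathcal R_n$ and $\tau_n$. Then $|I|=j+1\le2j$ and $|B_{n,I}\cap\Omega|=O(|\mathcal R_n|\tau_n^j)\to0$.

For large $n$, every $x\in K\setminus\bigcup_IB_{n,I}$ with $r(\omega_{n,x})>2j$ satisfies $\omega_{n,x}\in U$. By Lemma 4(c), condition (4) holds with $k=2j$, and Lemma 5 applies. □

### 4.3 Second case: The fuzzy sets are arbitrary

Here the membership degrees may oscillate. We show that they carry too little information to do so usefully at every scale.

**Proof of Theorem 2(i):** Write $N=|\mathcal R_n|$. We drop the index $n$ where no confusion can arise.

*Step 1: Quantising the degrees.* Let $0<\varepsilon<1$ and $L=\lceil mN^3/\varepsilon\rceil$. Add up the distributions of the $mN$ variables $\mu_R^{(i)}(x_i)$ for uniform $x\in\Omega$. Using quantiles of this measure, divide $[0,1]$ into at most $2L+1$ cells. Each cell is a single point or an open interval of mass at most $mN/L$, and $\{0\}$ is a cell.

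Let $q_i(x_i)$ record the cells of the $N$ numbers $\mu_R^{(i)}(x_i)$ and their order, including ties. Then $q_i$ takes at most $T=((2L+1)N)^N$ values.

For $i\ne l$, let $B_{\{i,l\}}$ be the set of $x$ for which some $\mu_R^{(i)}(x_i)$ and some $\mu_{R'}^{(l)}(x_l)$ lie in the same open cell. By independence, its volume is at most $N^2\cdot mN/L\le\varepsilon$.

Outside these sets, the $q_i$ determine the order of all membership degrees and which of them vanish. So there is a $\{0,1\}$-valued function $g$ with

$$f(x)=g(q_1(x_1),\dots,q_m(x_m))\qquad\text{for }x\in\Omega\setminus\bigcup_{|I|=2}B_I.\tag{5}$$

We have $\log T=O(N\log(2N/\varepsilon))$. By the hypothesis, we can let $\varepsilon=\varepsilon_n\to0$ so slowly that $\log T=o(\log(1/\sigma))$. Extend the $q_i$ and the $B_I$ periodically.

*Step 2: Choosing a scale.* Let $\pi_{i,\rho}(s)$ be the distribution of $q_i$ on $[s,s+\rho]$, and let $H_i(\rho)\in[0,\log T]$ be its entropy, averaged over $s\in[0,1]$. The distribution $\pi_{i,2\rho}(s)$ is the mean of $\pi_{i,\rho}(s)$ and $\pi_{i,\rho}(s+\rho)$. Pinsker's inequality therefore gives

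$$H_i(2\rho)-H_i(\rho)\ge\frac18\int_0^1\|\pi_{i,\rho}(s+\rho)-\pi_{i,\rho}(s)\|_1^2\,ds.$$

Sum this over $i$ and over the scales $\rho=\sigma,2\sigma,4\sigma,\dots$ up to $\sqrt\sigma$. The total is at most $m\log T$, and there are at least $\frac12\log_2(1/\sigma)$ scales. Hence there are scales $\rho=\rho_n$ of this form and numbers $\gamma_n\to0$, $\gamma_n\ge\varepsilon_n$, with

$$\int_0^1\|\pi_{i,\rho}(s+\rho)-\pi_{i,\rho}(s)\|_1\,ds\le\gamma_n\qquad\text{for all }i.\tag{6}$$

By (1), $S_{\rho_n}(A_n)\le S_{\sigma_n}(A_n)$. Apply Lemma 4 with $\rho_n$ in place of $\sigma_n$ and with $M_n=\gamma_n^{-1/2}$.

*Step 3: The cylinders.* Let $u(x)$ and $b_I(x)$ be the means of $f$ and $1_{B_I}$ over $x+[0,\rho]^m$. By Lemma 4(a), $\int|u-f|=O(\rho)=o(\tau)$. So outside a set of $x$ of volume $o(\tau)$, we have $|u-f|\le\frac14$ at all points $x\pm\tau e_i$.

Fix a compact $K\subset\Omega$. Let $x\in K$ lie outside this exceptional set and have $r(\omega_{n,x})\ge1$. Then $|u(x+\tau e_i)-u(x-\tau e_i)|\ge\frac12$ for some $i$.

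On a cube, the variables $q_1,\dots,q_m$ are independent, and a shift along $e_i$ changes only the distribution of $q_i$. For large $n$, (5) therefore gives

$$\frac12\le\sum_i\|\pi_{i,\rho}(x_i+\tau)-\pi_{i,\rho}(x_i-\tau)\|_1+\sum_i\sum_{|I|=2}\big(b_I(x+\tau e_i)+b_I(x-\tau e_i)\big).$$

The number of terms depends only on $m$, and each term depends on at most two coordinates. Since $\tau/\rho$ is an integer not exceeding $M_n$, (6) shows that each term of the first sum has integral at most $2\sqrt{\gamma_n}$ over $\Omega$. The functions $b_I(\,\cdot\pm\tau e_i)$ have integral at most $\varepsilon_n$.

By Markov's inequality, all such $x$ lie in a union of $I$-cylinders with $|I|\le2$ whose volume in $\Omega$ tends to zero. Thus (4) holds with $k=2$, and Lemma 5 applies. □

## 5 Constructing Optimal Rule Bases

Call $P\subset\Omega$ *$k$-tiled* if $\Omega$ can be divided into finitely many congruent cubes, in each of which $P$ agrees almost everywhere with a half-space with a $k$-sparse normal. The half-space may contain or miss the cube. The next lemma is proved in the appendix.

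**Lemma 9.** *For every $E\subset\Omega$ of finite perimeter, every $k\ge1$ and every $\delta>0$, there is a $k$-tiled set $P$ with $|P\triangle E|\le\delta$ and $\operatorname{Per}(P)\le\Phi_k(E)+\delta$.*

It remains to treat one cube.

**Lemma 10.** *Let $Q=\prod Q_i\subset\Omega$ be a cube and let $H=\{a\cdot x>b\}$ with $a\ne0$. For small $h>0$ there is a rule base with continuous, piecewise linear fuzzy sets whose rules vanish outside $Q$. Apart from a set of volume $O(h)$, it assigns $Q\cap H$ to $+$ and $Q\setminus H$ to $-$. It can be chosen to have*

*(a) $O(h^{1-j})$ rules with convex fuzzy sets, if $a$ is $2j$-sparse;*

*(b) $O(\log(1/h))$ rules, for arbitrary $a$.*

*The constants do not depend on $h$.*

**Proof:** (a) Put $d=\min(j,m)$. Choose sets $I^+$ and $I^-$ of size $d$ that cover the support of $a$. After scaling $a$ and $b$, write

$$a\cdot x-b=\sum_{i\in I^+}y_i^+(x_i)-\sum_{i\in I^-}y_i^-(x_i),$$

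where the $y_i^\pm$ are affine, possibly constant, and bounded by $1$ in absolute value on $[0,1]$.

Let $\mathcal G$ be the set of $c\in(h\mathbb Z)^d$ with $\sum c_i=0$ and $|c_i|\le d+2$. It has $O(h^{1-d})$ elements. For $y\in[-1,1]^d$ with mean $\bar y$,

$$\bar y-dh\le\max_{c\in\mathcal G}\min_i(y_i-c_i)\le\bar y.\tag{7}$$

The upper bound holds because a minimum is at most a mean. For the lower bound, take $c_i=h\lfloor(y_i-\bar y)/h\rfloor$ for $i<d$ and $c_d=-\sum_{i<d}c_i$. Then $|y_i-c_i-\bar y|\le dh$ for all $i$.

Let $\kappa_i$ be the trapezoidal fuzzy set that vanishes outside $Q_i$ and equals $1$ on $Q_i$ except on two end pieces of length $h$. For each sign and each $c\in\mathcal G$, indexed by $I^\pm$, take a rule for the class $\pm$ with the fuzzy sets

$$\min\Big(\kappa_i(x_i),\ \frac12+\frac{y_i^\pm(x_i)-c_i}{2d+8}\Big)\quad(i\in I^\pm),\qquad \kappa_i(x_i)\quad(i\notin I^\pm).$$

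These fuzzy sets are convex, and the second entry of the minimum lies in $(0,1)$. The means of $y^+$ and $y^-$ differ by $(a\cdot x-b)/d$. By (7), the classification is correct wherever all $\kappa_i$ equal $1$ and $|a\cdot x-b|>d^2h$.

(b) We use the familiar comparison of numbers from the leading digit downwards. After scaling, write $a\cdot x-b=\sum_iy_i(x_i)$ with affine $y_i$ and $|y_i|\le1$. Put $T_s=\sum_i\lfloor2^sy_i\rfloor$, so that

$$2^s(a\cdot x-b)-m<T_s\le2^s(a\cdot x-b).$$

Call the stage $s$ *decisive* at $x$ if $T_s\ge1$ or $T_s\le-m$. In that case $T_s$ has the sign of $a\cdot x-b$.

We have $|T_0|\le m$ and $2T_s\le T_{s+1}\le2T_s+m$. Hence $T_s\in(-2m,m]$ at all stages up to and including the first decisive one.

Let $L=\lceil\log_2(1/h)\rceil$. For each $0\le s\le L$ and each $c\in(\mathbb Z/3m\mathbb Z)^m$, let $T$ be the representative of $\sum c_i$ in $(-2m,m]$. If $T\ge1$ or $T\le-m$, include a rule for the sign of $T$. Its $i$-th fuzzy set is $2^{-s}$ times the indicator of

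$$\{x_i\in Q_i:\ \lfloor2^sy_i(x_i)\rfloor\equiv c_i \pmod{3m}\}.$$

At a point $x\in Q$, no rule of a stage before the first decisive one fires. If that stage is at most $L$, exactly one of its rules fires. This rule has the correct class and beats all rules of later stages. Stage $L$ is decisive whenever $|a\cdot x-b|\ge m2^{-L}$, so the error has volume $O(h)$.

The fuzzy sets are step functions. Changing them inside the $Q_i$ on sets of total length at most $h$ makes them continuous and piecewise linear, with support still in $Q_i$. □

**Proof of Theorems 1(ii) and 2(ii):** Put $k=2j$ in the first case and $k=m$ in the second. Given $\delta>0$, choose $P$ by Lemma 9, and take the union of the rule bases of Lemma 10 over its cubes. The points that are not classified as $P$ prescribes, including the unknown ones, have volume at most $C_Ph$.

Choose $h=\delta\sigma_n/C_P$. The number of rules is $O(\sigma_n^{1-j})$ or $O(\log(1/\sigma_n))$, respectively, and hence at most $N_n$ for large $n$. By (1),

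$$S_{\sigma_n}(\mathcal R_n)\le\operatorname{Per}(P)+3\delta\le\Phi_k(E)+4\delta.$$

Also $|\mathcal C^+(\mathcal R_n)\triangle E|\le\delta+\delta\sigma_n$, and the unknown set has volume at most $\delta\sigma_n$. Letting $\delta$ tend to zero slowly enough with $n$ completes the proof. □

## 6 Conclusions

For uniform data in fixed dimension and small Gaussian noise, the two-attribute principle has an exact price, namely $\Phi_2$ in place of the perimeter. With convex fuzzy sets it holds for all budgets $N\ll1/\sigma$. Beyond that it gives way to four, six and more attributes at the successive powers of $1/\sigma$. Oscillating fuzzy sets remove the price with slightly more than $\log(1/\sigma)$ rules.

Two ranges are not settled here. For convex fuzzy sets and $N$ of the exact order $\sigma^{-j}$, Theorem 1 only places the optimum between $\Phi_{2j+2}(E)$ and $\Phi_{2j}(E)$. For arbitrary fuzzy sets, the two rule counts in Theorem 2 differ by a factor of order $\log\log(1/\sigma)$.

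## 7 Appendix

**Proof of Lemma 4:**

*Step 1: The bound (a).* We have $D_n(h)\le F_{A_n}(h)+2\|h\|_1$, so $\mathbb ED_n(\sigma_nZ)=O(\sigma_n)$. The function $D_n$ is subadditive.

For $|h|\le\sigma_n$, average the inequality $D_n(h)\le D_n(y)+D_n(h-y)$ over $|y|\le\sigma_n$. The density of $\sigma_nZ$ is at least a constant times $\sigma_n^{-m}$ on the ball of radius $2\sigma_n$, so $D_n(h)=O(\sigma_n)$. Subadditivity now gives (a) for all $h$.

*Step 2: The scale.* Enumerate $\mathbb Q^m$ as $z_1,z_2,\dots$ and put

$$\beta_{n,s}=\sum_l2^{-l}\,\frac{D_n(2^s\sigma_nz_l)}{2^s\sigma_n(1+|z_l|)}\qquad(s\ge0).$$

By (a) we have $\beta_{n,s}\le C$, and by subadditivity each term is nonincreasing in $s$.

Choose integers $L_n\to\infty$ with $4^{L_n}\le\min(M_n,\sigma_n^{-1/2})$. Some $s_n\in[L_n,2L_n)$ satisfies $\beta_{n,s_n}-\beta_{n,s_n+1}\le C/L_n$. Put $\tau_n=2^{s_n}\sigma_n$. Then $\tau_n\to0$ and (b) holds. For every rational $z$,

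$$\big|\{x:f_n(x-\tau_nz)=f_n(x+\tau_nz)\ne f_n(x)\}\big|=D_n(\tau_nz)-\tfrac12D_n(2\tau_nz)=o(\tau_n).\tag{8}$$

*Step 3: The limit measure.* The space $\mathcal X$ is locally compact and second countable, and finite conditions are compact and open in it. Let $\Lambda_n$ be the image of $\tau_n^{-1}dx$ under $x\mapsto(x,\omega_{n,x})$, restricted to $\mathbb R^m\times\mathcal X$.

Every compact subset of $\mathcal X$ is covered by finitely many sets $\mathcal X_z=\{\omega(z)\ne\omega(0)\}$, and
$$\Lambda_n(\mathbb R^m\times\mathcal X_z)=D_n(\tau_nz)/\tau_n\le C(|z|+1).$$
So a subsequence converges vaguely to a Radon measure $\Lambda$, and (c) holds.

For rational $y$ we have $\omega_{n,x}(\cdot+y)=\omega_{n,x+\tau_ny}$. Since $\tau_n\to0$ and the functions $\psi$ in (c) are uniformly continuous, $\Lambda$ is invariant under $(x,\omega)\mapsto(x,\omega(\cdot+y))$.

*Step 4: Half-spaces.* By (8) and this invariance, almost every $\omega$ has no rational $y,z$ with $\omega(y-z)=\omega(y+z)\ne\omega(y)$.

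Such an $\omega$ is monotone on every rational arithmetic progression, indexed by $\mathbb Z$. Indeed, suppose that it has the value $0$ at the indices $1-l,\dots,0$ and the value $1$ at $1,\dots,l$. The triple $(1-l,1,l+1)$ forces the value $1$ at $l+1$, and the triple $(-l,0,l)$ forces the value $0$ at $-l$. Induction from any change of value, using symmetry for a change from $1$ to $0$, proves the claim.

Thus $\omega^{-1}(0)$ and $\omega^{-1}(1)$ are closed under rational convex combinations. Their real convex hulls are disjoint, because a feasible rational system of linear equations and inequalities has a rational solution. A separating hyperplane shows that $\omega$ is a half-space pattern. Its parameters are unique and depend continuously on $\omega$.

The image of $\Lambda$ is finite on each set $\{|t|\le T\}$, since such a pattern separates $Le_i$ from $-Le_i$ for some $i$ when $L>T\sqrt m$.

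On $\{\nu_i\ne0\}$ use the coordinate $t/\nu_i$. Shifts of $\omega$ along $e_i$ act on it as arbitrary rational translations and fix $(x,\nu)$. Over each Borel set of pairs $(x,\nu)$, the measure in this coordinate is therefore a multiple of Lebesgue measure. Hence the image of $\Lambda$ has the form $\lambda\otimes dt$ with $\lambda$ finite. This is (d).

*Step 5: The bound (e).* Let $\psi\in C_c(\Omega)$ with $0\le\psi\le1$. For rational $z$, properties (c) and (d) with $U=\mathcal X_z$ give

$$\frac1{\tau_n}\int\psi(x)\,|f_n(x+\tau_nz)-f_n(x)|\,dx\to\int\psi(x)\,|z\cdot\nu|\,d\lambda.$$

By (a) and (b), this extends to all real $z$. For large $n$ the left side is at most $F_{A_n}(\tau_nz)/\tau_n\le F_{A_n}(\sigma_nz)/\sigma_n$.

Substitute $z=Z$, take expectations, and use Fatou's lemma together with $\mathbb E|Z\cdot\nu|=\sqrt{2/\pi}$. This gives $\int\psi\,d\lambda\le S$. Letting $\psi$ increase to $1_\Omega$ proves (e). □

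**Proof of Lemma 9:** Let $\eta>0$ be small. Dilate $E$ slightly about the centre of $\Omega$ and mollify its indicator. By Jensen's inequality, this gives $u\in C^\infty(\overline\Omega)$ with

$$\|u-1_E\|_{L^1(\Omega)}\le\eta,\qquad\int_\Omega\|\nabla u\|_{(k)}\le\Phi_k(E)+\eta.$$

Divide $\Omega$ into cubes $Q$ of side $\ell$ with centres $c_Q$. Take optimal decompositions $\nabla u(c_Q)=\sum_Iv_{Q,I}$ as in Definition 2, and define on $Q$

$$v(x)=u(c_Q)+\sum_I\ell^2\big\lfloor\ell^{-2}v_{Q,I}\cdot(x-c_Q)+\theta_{Q,I}\big\rfloor,\qquad\theta_{Q,I}\in[0,1].$$

By the coarea formula, the total variation of the $I$-th term inside $Q$ has mean $|v_{Q,I}|\,|Q|$ over $\theta_{Q,I}$. Choose $\theta_{Q,I}$ so that it does not exceed this mean.

We have $|v-u|=O(\ell^2)$, so the jumps across the faces of the cubes contribute $O(\ell)$. For small $\ell$, the total variation of $v$ is therefore at most $\Phi_k(E)+2\eta$, and $\|v-1_E\|_{L^1(\Omega)}\le2\eta$.

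By the coarea formula again, some level $t\in(\sqrt\eta,1-\sqrt\eta)$ gives a set $P_0=\{v>t\}$ with

$$\operatorname{Per}(P_0)\le\frac{\Phi_k(E)+2\eta}{1-2\sqrt\eta},\qquad|P_0\triangle E|\le2\sqrt\eta.$$

Up to a null set, $P_0$ is a union of cells of a finite arrangement of hyperplanes with $k$-sparse normals.

Now take a much finer grid of side $\ell'$. Only $O(\ell'^{\,2-m})$ of its closed cubes meet two distinct hyperplanes of the arrangement. Removing these cubes from $P_0$ changes the volume by $O(\ell'^{\,2})$ and increases the perimeter by at most $O(\ell')$. The resulting set is $k$-tiled. Choosing first $\eta$ and then $\ell'$ small enough proves the lemma. □
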